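# Decentralized RLS with Forgetting Has Tail Index One Half, with or without Data-Adaptive Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks that track time-varying parameters must discount old data. Decentralized recursive least-squares (D-RLS) and its censoring-based variants (CD-RLS) do so through a forgetting factor $\lambda<1$, but their guarantees either take $\lambda=1$ or concern an averaged model. This paper asks how heavy the tails of the actual error are, and whether censoring makes them heavier. For a class of regressors that includes Gaussian ones, a small step size and a bounded censoring ratio, the error of D-RLS and CD-RLS-1 exceeds $x$ with probability $x^{-1/2}\exp(-\Theta(\sqrt{\ln x}))$. The exponent does not depend on the step size, forgetting factor, threshold, dimension or graph. No step size makes any of these algorithms mean-square stable: the mean-square deviation grows as $\lambda^{-3t^2/4+o(t^2)}$. With $m$ data per exchange the exponent becomes $m/2$, so four data per exchange are necessary and sufficient for mean-square stability. Adaptivity is essential, since discarding data at random, at any positive rate, leaves no moment bounded.

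## I. Introduction

A network that monitors a changing environment must keep its estimates current with little computation and communication. D-RLS [2] does this with one rank-one update and one exchange among neighbors per observation. Wang, Yu, Ling, Berberidis and Giannakis [1] lowered the cost further by discarding observations with small innovations. They analyzed three such strategies without forgetting, and left the tracking regime to simulation.

Forgetting creates a hazard. Each node scales its consensus correction by its inverse sample covariance, and this matrix grows geometrically while no informative data are used. Censoring discards data on purpose, so it would seem to make matters worse. We ask how likely large errors are, and whether censoring changes the answer.

### A. Related works

The closest result for $\lambda<1$ is due to Mateos and Giannakis [2]. They replace each inverse sample covariance by a constant matrix, and prove that the resulting averaged system is stable in the mean and mean-square senses for small step sizes. The analysis in [1], which builds on centralized censoring [3], takes $\lambda=1$. Moment bounds without averaging are known for centralized RLS with forgetting [4], and for a diffusion algorithm that also exchanges information matrices [5]. Neither has the multiplier feedback of D-RLS.

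Bursting and covariance windup are classical effects of deficient excitation [6], [7]. Here, by contrast, every node receives i.i.d. regressors with full-rank covariance.

Random linear recursions typically have power tails whose index solves a moment equation [8]. This theory has been applied to stochastic gradient descent and its decentralized version [9], [10], where the index varies with the step size, batch size and dimension. Parameter-dependent tails also arise in Kalman filtering with lost observations [11]. The behavior found here is closer to the case studied by Kevei [12] for scalar i.i.d. coefficients, where the moment equation has no root. In our setting, however, the coefficients are dependent matrices, and censoring makes them depend on the error itself.

Our proofs borrow two standard devices: the determinant of the information matrix as a potential [13], and the dual energy inequality behind alternating minimization [14].

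### B. Our contributions and organization

Section II recalls the algorithms and puts them in dual form. Section III-A gives the exact rate at which moments diverge, for all strategies and step sizes. Section III-B gives a matching tail bound for D-RLS and CD-RLS-1. To our knowledge, it is the first stability guarantee for these recursions with forgetting and random regressors that does not use averaging. Section III-C discusses how to set the batch size and the threshold. Proofs are in the appendices.

*Notation.* $\|\cdot\|$ is the Euclidean or spectral norm, $a_+:=\max(a,0)$, and $Q$ is the standard Gaussian tail function. $\mathcal F_t$ is generated by the data up to slot $t$, and $E_t:=E[\,\cdot\mid\mathcal F_t]$. The letter $C\ge1$ denotes a constant that may change from line to line. It may depend on the model and algorithm parameters, but never on time indices or on the level $x$.

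## II. Context and Algorithms

### A. Problem statement

Consider a connected undirected graph with $J\ge2$ nodes and neighborhoods $\mathcal N_j$. Let $L$ be the Kronecker product of its Laplacian with $I_p$. Write $\ell$ and $\ell_2$ for the largest and the smallest nonzero eigenvalue of $L$. In slot $t$, node $j$ receives $m\ge1$ observations
$$x_{ji}(t)=h_{ji}^T(t)s_0(t)+\epsilon_{ji}(t),\qquad i=1,\dots,m,$$
of an unknown $s_0(t)\in\mathbb R^p$. The setting of [1], [2] has $m=1$. We assume the following throughout.

**(as1)** *All regressors and noises are independent, and $\epsilon_{ji}(t)\sim\mathcal N(0,\sigma_j^2)$ with $\sigma_j>0$. Each $h_{ji}(t)$ has a density $f_j$ that is bounded away from zero near the origin and obeys $f_j(h)\le C\exp(-\|h\|/C)$.*

**(as2)** *The sequence $s_0(t)$ is deterministic, with bounded increments $\Delta(t):=s_0(t)-s_0(t-1)$.*

These assumptions cover nondegenerate Gaussian regressors, regressors uniform on a centered cube, and constant parameters.

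Let $s_j(t)$ be the estimate of node $j$, and let $e(t)$ stack the errors $e_j(t):=s_j(t)-s_0(t)$. The metrics in [1] are $\mathrm{MSD}(t):=E\|e(t)\|^2$ and $\mathrm{SMRD}(t):=(E\|e(t)\|)^2$.

### B. Censoring-based D-RLS strategies

Fix $\lambda\in(0,1)$, a step size $\rho>0$ and a threshold $\tau\ge0$. A datum is retained when its indicator
$$c_{ji}(t):=\mathbf 1\{|x_{ji}(t)-h_{ji}^T(t)s_j(t-1)|>\tau\sigma_j\}\tag{1}$$
equals one. The nominal censoring ratio is $\pi_*:=1-2Q(\tau)$. Omitting the argument $t$ of the data, **CD-RLS-1** is
$$\Phi_j(t)=\lambda\Phi_j(t-1)+\sum_i c_{ji}h_{ji}h_{ji}^T,\qquad P_j(t):=\Phi_j^{-1}(t),\tag{2}$$
$$s_j(t)=s_j(t-1)+P_j(t)\Big[\sum_i c_{ji}h_{ji}\big(x_{ji}-h_{ji}^Ts_j(t-1)\big)-\rho\delta_j(t-1)\Big],\tag{3}$$
$$\delta_j(t)=\delta_j(t-1)+\sum_{j'\in\mathcal N_j}\Big([s_j(t)-s_{j'}(t)]-\lambda[s_j(t-1)-s_{j'}(t-1)]\Big).\tag{4}$$
It starts from $P_j(0)=\gamma I_p$ with $\gamma>0$, $\delta_j(0)=0$, and arbitrary deterministic $s_j(0)$. **D-RLS** is the case $\tau=0$.

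In **CD-RLS-2** and **CD-RLS-3**, a node that retains no datum is idle. It keeps $\Phi_j,s_j,\delta_j$ unchanged and does not transmit. In CD-RLS-3 it also stops receiving, apart from forced refreshes. An active node runs (2)–(4) with its latest copies of its neighbors' estimates. We use only two facts about the copies: each is a present or past estimate of the neighbor, and neighbors active in the same slot exchange their current estimates.

For $m=1$ these are Algorithms 1–3 of [1] with known noise variances.

### C. The dual form revisited

Let $\Phi(t)$ and $P(t)$ be block diagonal with blocks $\Phi_j(t)$ and $P_j(t)$. For (2)–(4), started from any state, define $y(0):=\rho[\delta(0)-Le(0)]/(1-\lambda)$, and define $y(t)$ and $\psi(t)$ through
$$y(t+1)=y(t)+\rho Le(t),\qquad e(t)=P(t)[\psi(t)-y(t)].\tag{5}$$
Induction on (4) gives $\rho\delta(t)=y(t+1)-\lambda y(t)$. Multiplying (3) by $\Phi_j(t)$ then yields
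$$\psi_j(t)=\lambda[\psi_j(t-1)-\Phi_j(t-1)\Delta(t)]+\sum_i c_{ji}h_{ji}\epsilon_{ji}.\tag{6}$$
Thus $y(t)$ is multiplied in each slot by $I-\rho LP(t)$, which can expand once $\|P(t)\|>2/(\rho\ell)$.

## III. Performance Analysis

### A. Divergence of moments

The first result holds for every choice of the parameters. Its proof is in Appendix B.

**Theorem 1.** *Consider D-RLS, CD-RLS-1, CD-RLS-2 or CD-RLS-3, with any $\lambda\in(0,1)$, $\rho>0$ and $\tau\ge0$. There is $C$ such that, for all $x\ge2$ and $t\ge C\sqrt{\ln x}$,*
$$\Pr(\|e(t)\|>x)\ge x^{-m/2}\exp(-C\sqrt{\ln x}).\tag{7}$$
*Moreover, for every $r>0$,*
$$\lim_{t\to\infty}\frac{\ln E\|e(t)\|^r}{t^2}=\frac{(2r-m)_+}{4}\,\ln\frac1\lambda .\tag{8}$$

For the algorithms of [1], [2], which have $m=1$, this gives
$$\mathrm{MSD}(t)=\lambda^{-3t^2/4+o(t^2)},\qquad \mathrm{SMRD}(t)=\lambda^{-t^2/2+o(t^2)}.$$
Hence the mean-square stability of the averaged system in [2] does not transfer to D-RLS for any step size, even with bounded regressors and a constant parameter.

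The intuition for the exponent is as follows. To keep $\|P_j\|$ near a large value $a$, all $m$ regressors of a slot must fall in a slab of width about $a^{-1/2}$. This has probability of order $a^{-m/2}$, and it multiplies the error by about $\rho a$. When $r>m/2$, the product $(\rho a)^ra^{-m/2}$ exceeds one for large $a$, however small $\rho$ is.

### B. Stability and the exact tail

The bound (7) is sharp, including the order of its correction term. The proof is in Appendix C.

**Theorem 2.** *Consider D-RLS, or CD-RLS-1 with*
$$\pi_*<\lambda^{p/\min(m,2)}.\tag{9}$$
*There is $\rho_0>0$ such that for each $\rho\in(0,\rho_0)$ there is $C$ with*
$$\Pr(\|e(t)\|>x)\le Cx^{-m/2}\exp(-\sqrt{\ln x}/C)\qquad\text{for all }t\ge0,\ x\ge2.\tag{10}$$
*Consequently, $\sup_tE\|e(t)\|^r<\infty$ if and only if $r\le m/2$.*

Ensemble averages of an adaptive filter need not reflect its individual runs [15]. Here the exponent is also visible along almost every run.

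**Corollary 1.** *Under the conditions of Theorem 2, almost surely*
$$\max_{t\le T}\|e(t)\|=T^{2/m+o(1)}.$$
*In particular, for $m\le3$ the time average $T^{-1}\sum_{t\le T}\|e(t)\|^2$ tends to infinity almost surely.*

Censoring leaves the exponent intact because a node with a large error rarely censors. A rule that ignores the data has no such protection, as Appendix D shows.

**Theorem 3.** *Run (2)–(4) with i.i.d. indicators that are independent of the data and vanish with any probability in $(0,1)$. For every $\rho>0$ and $m\ge1$ there is $C$ such that*
$$\Pr(\|e(t)\|>x)\ge\exp(-C\sqrt{\ln x})\qquad\text{for all }x\ge2,\ t\ge C\sqrt{\ln x}.$$
*Hence $E\|e(t)\|^r\to\infty$ for every $r>0$.*

### C. Batch size and threshold setting

Table I lists the consequences of Theorems 1 and 2. Exchanging once per four data cuts the communication per datum by a factor of four, and it is the smallest batch that permits a bounded MSD.

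*Table I. D-RLS and CD-RLS-1. "Bounded" holds under (9) for small $\rho$. "Diverges" holds for all $\rho$ and $\tau$.*

| Data per exchange | Tail index | SMRD | MSD |
|---|---|---|---|
| $m=1$ | $1/2$ | diverges | diverges |
| $m=2,3$ | $m/2$ | bounded | diverges |
| $m\ge4$ | $m/2$ | bounded | bounded |

**Remark 1.** Some cap on $\pi_*$ is necessary in Theorem 2. Let $s_0$ be constant, $\tau>0$ and $e(0)=0$. With probability $\pi_*^{mJn}$, all data in the first $n$ slots are censored. Given this, with probability at least $C^{-1}$ the following occurs. The only datum retained in slot $n+1$ is at node 1 and produces $\|e_1(n+1)\|\ge C^{-1}$, and a neighbor, say node 2, censors all its data in slot $n+2$. Then (3) gives $e_2(n+2)=\rho\gamma\lambda^{-n-2}e_1(n+1)$. Therefore
$$E\|e(n+2)\|^{m/2}\ge C^{-1}(\pi_*^J\lambda^{-1/2})^{mn},$$
which is unbounded if $\pi_*>\lambda^{1/(2J)}$. So (9) is sharp up to the value of the exponent of $\lambda$.

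**Remark 2.** The bursts behind (7) require $\|P_j(t)\|$ to reach order $1/(\rho\ell)$, while its typical size is of order $1-\lambda$. When $\rho(1-\lambda)$ is small they can be extremely rare. The results are therefore compatible with the favorable simulations in [1], [2].

## IV. Concluding Remarks

With forgetting, the tail index of D-RLS is half the number of data per exchange. Innovation-based censoring preserves this index under (9), while random discarding reduces it to zero.

For CD-RLS-2 and CD-RLS-3 we proved (7) and (8), but not (10). Their multipliers need not sum to zero, which the proof of Theorem 2 requires. The exact cap on the censoring ratio also remains open, as does the case of shift-structured regressors used in the synthetic experiments of [1].

## Appendix A: A Determinant Potential

Define
$$F(t):=1+\operatorname{tr}\Phi(t),\qquad G_j(t):=\prod_i(1+\|h_{ji}(t)\|^2),$$
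$$\xi(t):=1+\sum_{j,i}\big(\|h_{ji}(t)\|^2+\epsilon_{ji}^2(t)\big),\qquad a_j(t):=\min\{\|P_j(t)\|,\|e_j(t)\|\}.$$

A centered Gaussian gives an interval of fixed length the most mass when the interval is centered. Hence, given the past and all regressors, the indicators of a slot are independent, and each vanishes with probability at most $\pi_*$.

Under (2),
$$F(t+1)\le\lambda F(t)+\sum_jG_j(t+1),\tag{11}$$
so every moment of $F(t)$ is bounded in $t$. In CD-RLS-2 and CD-RLS-3 a node is active with conditional probability at least $1-\pi_*$, so
$$E_t\operatorname{tr}\Phi_j(t+1)\le[1-(1-\lambda)(1-\pi_*)]\operatorname{tr}\Phi_j(t)+C.$$
Thus $\sup_tEF(t)<\infty$ for all strategies. All strategies also satisfy $P_j(t+1)\preceq P_j(t)/\lambda$.

Fix $\theta>m/2$ and put
$$U_j(t):=\det(I+P_j(t))^\theta\ge(1+\|P_j(t)\|)^\theta,\qquad \vartheta:=\pi_*^m\lambda^{-p\theta}.$$
Given $\mathcal F_t$, the pairs $(G_j(t+1),U_j(t+1))$ are independent across nodes.

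**Lemma 1.** *For all strategies, with constants independent of $\rho$,*
$$E_tU_j(t+1)\le\big(\vartheta+C\|P_j(t)\|^{-1/2}\big)U_j(t),\tag{12}$$
$$E_t[G_j(t+1)U_j(t+1)]\le C(1+a_j(t))^{-m/2}U_j(t).\tag{13}$$
*If $\vartheta<1$, then for some $\vartheta'\in(0,1)$,*
$$E_tU_j(t+1)\le\vartheta'U_j(t)+C,\qquad \sup_tE\prod_jU_j(t)<\infty.\tag{14}$$

*Proof.* Drop the index $j$. Let $h_i,c_i,G,\Phi',U'$ refer to slot $t+1$, and all other quantities to slot $t$. We always have $U'\le\lambda^{-p\theta}U$.

Let $u$ be a unit top eigenvector of $P$. Successive rank-one updates give $\det(I+\Phi')\le G\det(I+\Phi)$. Also $\Phi'\succeq\lambda(\Phi+\sum_ic_ih_ih_i^T)$, so
$$\det\Phi'\ge\lambda^p\det\Phi\,\Big(1+\sum_ic_ih_i^TPh_i\Big).$$
Since $\det(I+P)=\det(I+\Phi)/\det\Phi$, it follows that
$$U'/U\le\lambda^{-p\theta}G^\theta(1+\|P\|S)^{-\theta},\qquad S:=\sum_ic_i(u^Th_i)^2.\tag{15}$$

Let $\nu_i$ be the law of the $i$th datum, weighted by $(1+\|h_i\|^2)^{\theta+1}$. By (as1), $\nu_i$ is finite, and uniformly over unit vectors $v$, reals $b$ and $\eta\ge0$,
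$$\nu_i(|v^Th_i-b|\le\eta)\le C\eta.\tag{16}$$
The event $c_i=0$ is $|\epsilon_i-h_i^T(e-\Delta(t+1))|\le\tau\sigma$. Conditioning on $\epsilon_i$ and using (16) and (as2) gives $\nu_i(c_i=0)\le C/(1+\|e\|)$.

If $a\le1$, then (13) follows from $U'\le\lambda^{-p\theta}U$. Let $a>1$ and $\nu:=\bigotimes_i\nu_i$. For $w\ge1$,
$$\nu(1+aS\le w)\le\prod_i\nu_i\big(c_i|u^Th_i|\le\sqrt{w/a}\big)\le C\big(\sqrt{w/a}+1/a\big)^m\le C(w/a)^{m/2}.$$
By (15) and $\theta>m/2$,
$$E_t[GU']/U\le C\int_1^\infty w^{-\theta-1}\nu(1+aS\le w)\,dw\le Ca^{-m/2}.$$
This proves (13).

For (12), the event that all data are censored contributes at most $\vartheta$ to $E_tU'/U$. By (15), the event $c_i=1$ contributes at most $CE_t[G^\theta(1+\|P\|(u^Th_i)^2)^{-\theta}]$. By (16) and the same integration, this is at most $C\|P\|^{-1/2}$.

Now let $\vartheta<1$. The first part of (14) follows from (12) when $\|P\|$ is large, and from boundedness of $U'$ otherwise. For a nonempty set $\mathcal S$ of nodes, conditional independence gives
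$$E\prod_{j\in\mathcal S}U_j(t+1)\le\vartheta'E\prod_{j\in\mathcal S}U_j(t)+C\sum_{\mathcal S'\subsetneq\mathcal S}E\prod_{j\in\mathcal S'}U_j(t).$$
Induction on $|\mathcal S|$ completes the proof. ∎

## Appendix B: Proof of Theorem 1

We first need a deterministic amplification lemma. Let $\Pi$ be the orthogonal projector of $\mathbb R^{Jp}$ onto a subspace of the block of node 1.

**Lemma 2.** *Given $\mu\in(0,1)$ and $K\ge2$, there is $k_*=k_*(K,\mu,\rho,L)$ with the following property. Let $n\ge k_1\ge k_*$, and suppose that for $k_1\le k\le n$,*
$$P(k)=A_k+R_k,\qquad A_k=\Pi A_k\Pi\succeq K^{-1}\mu^{-k}\Pi,\qquad\|R_k\|\le K\mu^{-k/2}.\tag{17}$$
*Let $z(k+1)=z(k)-\rho LP(k)z(k)+w(k)$, where $\|z(k_1)\|$ and all $\|w(k)\|$ are at most $K\|\Pi z(k_1)\|$. Then*
$$\|P(n)z(n)\|\ge\|\Pi z(k_1)\|\prod_{k=k_1}^{n-1}\frac{\rho\mu^{-k}}{2K}.$$

*Proof.* Let $d:=|\mathcal N_1|\ge1$. Suppose that $\|z(k)\|$ and $\|w(k)\|$ are at most $K\|\Pi z(k)\|$. The vector $v:=\rho dA_kz(k)$ satisfies $\|v\|\ge\rho K^{-1}\mu^{-k}\|\Pi z(k)\|$. For large $k_*$,
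$$\|z(k+1)+Lv/d\|\le(2K+\rho\ell K^2\mu^{-k/2})\|\Pi z(k)\|\le\|v\|/10.$$
Since $v$ is in the range of $\Pi$, we have $\Pi Lv=dv$ and $\|Lv\|=\sqrt{d^2+d}\,\|v\|$. Therefore
$$\|\Pi z(k+1)\|\ge0.9\|v\|,\qquad\|z(k+1)\|\le1.6\|v\|\le2\|\Pi z(k+1)\|.$$
So $\|\Pi z(k)\|$ grows by a factor of at least $\rho\mu^{-k}/(2K)$, which exceeds one for large $k_*$, and the hypothesis propagates. Finally,
$$\|P(n)z(n)\|\ge(K^{-1}\mu^{-n}-K^2\mu^{-n/2})\|\Pi z(n)\|\ge\|\Pi z(n)\|.\qquad∎$$

*Proof of Theorem 1.* Fix $\mu\in(\lambda,1)$ and $K_0\ge1$. Stages 1–3 show that there is $C$ such that, for all $t_0\ge0$ and $n\ge C$, on the event $\{F(t_0)\le K_0\}$,
$$\Pr\big(\|e(t_0+n)\|\ge C^{-n}\mu^{-n^2/2}\,\big|\,\mathcal F_{t_0}\big)\ge C^{-n}\mu^{mn^2/4}.\tag{18}$$
In these stages we relabel slot $t_0+k$ as $k$. We study the *auxiliary run* that starts from the same state and retains every datum in slots $1,\dots,n$. For every strategy it obeys (2) from slot 1 and (2)–(4) from slot 2. Hence (5) and (6) apply to it, started from the state at slot 1.

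**Stage 1: an event on the regressors.** Choose $\beta>0$ such that all $f_j$ are bounded away from zero on the centered ball of radius $2\beta$. Let $b(k)$ be the standard basis vector of $\mathbb R^p$ whose index is congruent to $k$ modulo $p$. Let $\mathcal B_k$ be the ball with center $\beta b(k)$ and radius $\beta\mu^{p/2}/(2\sqrt p)$. Put $D_k:=\operatorname{diag}(\mu^{k/2},1,\dots,1)$.

Let $k_1>p$ be a constant with $k_1\equiv1\pmod p$, to be fixed below, and let $n\ge k_1$. Let $\mathcal H$ be the event that, for all $k\le n$ and all $i$,
$$h_{1i}(k)\in D_k\mathcal B_k,\qquad h_{ji}(k)\in\mathcal B_k\quad(j\ne1),$$
and that $h_*:=h_{11}(k_1)$ lies in the subset $\mu^{k_1/2}\mathcal B_{k_1}$ of $D_{k_1}\mathcal B_{k_1}$. Comparing volumes gives
$$\Pr(\mathcal H)\ge C^{-n}\prod_{k\le n}\mu^{mk/2}\ge C^{-n}\mu^{mn^2/4}.$$

On $\mathcal H$, write $h_{1i}(l)=D_lg_{il}$ with $g_{il}\in\mathcal B_l$. In the auxiliary run,
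$$D_k^{-1}\Phi_1(k)D_k^{-1}=\lambda^kD_k^{-1}\Phi_1(0)D_k^{-1}+\sum_{l\le k}\sum_i\lambda^{k-l}(D_{k-l}^{-1}g_{il})(D_{k-l}^{-1}g_{il})^T.$$
This matrix is bounded above by a constant because $\lambda<\mu$. For $k\ge p$, form the square matrix with columns $D_{k-l}^{-1}g_{1l}$, $k-p<l\le k$. It lies within $\beta/2$ of a column permutation of a diagonal matrix with entries at least $\beta$. Hence the displayed matrix is at least $(\lambda^p\beta^2/4)I$. The same argument bounds $\Phi_j(k)$ above and below for $j\ne1$.

Thus $D_kP_1(k)D_k$ and the matrices $P_j(k)$, $j\neq1$, have eigenvalues in a fixed compact subset of $(0,\infty)$. Let $\Pi$ project onto the first coordinate of node 1, and take $A_k:=\Pi P(k)\Pi$. Then (17) holds for $p\le k\le n$, with $K$ independent of $k_1$. We now fix $k_1\ge k_*$.

**Stage 2: sensitivity to one noise variable.** Given $\mathcal F_0$ and the regressors, the auxiliary run is affine in the noises. Let a dot denote the derivative with respect to $\epsilon_{11}(k_1)$, and embed $h_*$ in the block of node 1. By (6), $\dot\psi(k)=\lambda^{k-k_1}h_*$ for $k\ge k_1$. By (5), the vector $z:=\dot\psi-\dot y$ satisfies
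$$z(k_1)=h_*,\qquad z(k+1)=z(k)-\rho LP(k)z(k)-(1-\lambda)\dot\psi(k).$$
On $\mathcal H$ we have $\|\Pi h_*\|\ge\|h_*\|/2\ge C^{-1}$. Lemma 2 gives
$$\|\dot e(n)\|=\|P(n)z(n)\|\ge C^{-n}\mu^{-n^2/2}.$$

**Stage 3: return to the censored run.** Condition on $\mathcal F_0$ and on regressors in $\mathcal H$, which determine $\dot e(n)$. With probability at least $2\eta:=(1-\pi_*)^{mJn}$, the actual run censors nothing and so equals the auxiliary run.

Now condition also on all noises except $\epsilon_{11}(k_1)$. The component of the auxiliary $e(n)$ along $\dot e(n)$ is Gaussian with standard deviation $\sigma_1\|\dot e(n)\|$. Its modulus is below $\eta\sigma_1\|\dot e(n)\|$ with probability at most $\eta$.

Subtracting, the actual run satisfies $\|e(n)\|\ge\eta\sigma_1\|\dot e(n)\|$ with probability at least $\eta$, given $\mathcal F_0$ and the regressors. Since $\eta\ge C^{-n}$, this proves (18).

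**Stage 4: lower bounds.** Take $K_0:=2\sup_tEF(t)$, so that $\Pr(F(t_0)\le K_0)\ge1/2$ for all $t_0$. Given $x\ge2$, let
$$n:=\Big\lceil\sqrt{2\ln x/\ln(1/\mu)}\Big\rceil+n_1\tag{19}$$
with a large constant $n_1$. Then $\mu^{-n^2/2}\ge x\mu^{-n_1n/2}>xC^n$, while $n^2\ln(1/\mu)=2\ln x+O(\sqrt{\ln x})$. Applying (18) with $t_0=t-n$ proves (7).

Applying (18) with $t_0=0$ and $n=t$ gives $E\|e(t)\|^r\ge C^{-t}\mu^{-(2r-m)t^2/4}$. Letting $t\to\infty$ and then $\mu\downarrow\lambda$ proves the lower bound in (8) for $r>m/2$. For $r\le m/2$ it follows from (7) with $x=2$.

**Stage 5: upper bound.** Put
$$Z(t):=1+t+\max_{k\le t}\big(\|e(k)\|+\|\delta(k)\|\big),\qquad \alpha(t):=1+\max_ja_j(t).$$
By (3), whether node $j$ is active or idle,
$$\|e_j(t)\|\le C\xi(t)(1+\|P_j(t)\|)Z(t-1).$$
This inequality is trivially true with $\|e_j(t)\|$ in place of $\|P_j(t)\|$, so it is true with $a_j(t)$. By (4) and (as2), even with outdated copies,
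$$\|\delta(t)\|\le\|\delta(t-1)\|+C\big(t+\max_{k\le t}\|e(k)\|\big).$$
Therefore $Z(t)\le C\xi(t)\alpha(t)Z(t-1)$, and so $\|e(t)\|\le C^t\prod_{k=1}^t\xi(k)\alpha(k)$ for $t\ge1$.

By (13) and conditional independence,
$$E_k\prod_jU_j(k+1)\le C\alpha(k)^{-m/2}\prod_jU_j(k).$$
Iterating and using $U_j\ge1$ gives $E\prod_{k=1}^t\alpha(k)^{m/2}\le C^t$. Since $\alpha(k)\le(1+\gamma)\lambda^{-k}$, it follows for any $r'>r$ that
$$E\prod_{k=1}^t\alpha(k)^{r'}\le C^t\lambda^{-(r'-m/2)_+t^2/2}.$$
The $\xi(k)$ are i.i.d. with all moments finite. Hölder's inequality therefore yields
$$E\|e(t)\|^r\le C^t\lambda^{-(r/r')(r'-m/2)_+t^2/2}.$$
Letting $t\to\infty$ and then $r'\downarrow r$ proves (8). ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* By (9), we can choose $\theta>\max(1,m/2)$ with $\vartheta<1$. Assume $\rho\le1$ and $\rho\ell_2\le(1-\sqrt\lambda)/2$. In Stages 1–3, constants do not depend on $\rho$, and an omitted time argument is $t$.

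**Stage 1: an energy inequality.** Since $\delta(0)=0$, the vector $y(t)$ stays in the range of $L$. Let $Y:=y^TL^\dagger y$, where $L^\dagger$ is the pseudoinverse, and let $N:=\psi^TP\psi$. Then $\ell_2Y\le\|y\|^2\le\ell Y$. From $\psi=y+\Phi e$ we get $2y^Te=N-y^TPy-e^T\Phi e$. Hence (5) gives
$$Y(t+1)=Y+\rho\big[N-y^TPy-e^T(\Phi-\rho L)e\big].$$
Call node $j$ *wound up* if $\rho\ell\|P_j\|>1$. Every other node has $\Phi_j\succeq\rho\ell I$. Since $y^TPy\ge\ell_2Y/F$,
$$Y(t+1)\le(1-\rho\ell_2/F)Y+\rho N+\rho^2\ell\sum_{j\text{ wound up}}\|e_j\|^2.\tag{20}$$

For $A\succ0$, the formula $b^TA^{-1}b=\max_v(2b^Tv-v^TAv)$ implies
$$\Big(b+\sum_ih_i\epsilon_i\Big)^T\Big(A+\sum_ih_ih_i^T\Big)^{-1}\Big(b+\sum_ih_i\epsilon_i\Big)\le b^TA^{-1}b+\sum_i\epsilon_i^2.$$
Applying this to the retained data in (2) and (6) gives
$$N(t+1)\le\lambda\sum_j\big\|P_j^{1/2}\psi_j-\Phi_j^{1/2}\Delta(t+1)\big\|^2+\xi(t+1)\le\sqrt\lambda\,N+CF+\xi(t+1).\tag{21}$$

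Put $X:=1+Y+2\rho N/(1-\sqrt\lambda)$. For every node,
$$\|e_j\|\le\|P_j\|\,\|y\|+(\|P_j\|N)^{1/2}.\tag{22}$$
For a wound-up node, $N\le X/\rho\le\ell\|P_j\|X$, so $\|e_j\|^2\le4\ell\|P_j\|^2X$. Since $4\ell X\ge1$, this improves to $\|e_j\|^2\le4\ell a_j^2X$.

Set $\Gamma_j:=1+8(\ell\rho a_j)^2$ for wound-up nodes, and $\Gamma_j:=1$ otherwise. Combining (20) and (21), and using $\rho\ell_2/F\le1/2$, we obtain
$$X(t+1)\le M(t)X(t)+B(t+1),\tag{23}$$
where
$$M:=(1-\rho\ell_2/F)\prod_j\Gamma_j,\qquad B(t+1):=C\,(F(t)+\xi(t+1)).$$

**Stage 2: one node.** Write $G_j'$ and $U_j'$ for the values at slot $t+1$. We claim that there is $C_1$ with the following property. For each fixed $\kappa_0\in(0,1]$, all sufficiently small $\rho$, and $\kappa:=\kappa_0\rho$,
$$\Gamma_j^{m/4}E_t[(1+\kappa G_j')(1+\kappa U_j')]\le(1+C_1\kappa)(1+\kappa U_j).\tag{24}$$

If $j$ is not wound up, (13) and (14) bound the left side by $1+C\kappa+\kappa U_j+C\kappa^2U_j$. This determines $C_1$, independently of $\kappa_0$.

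If $j$ is wound up, divide the left side by $\kappa U_j$ to obtain
$$\frac{\Gamma_j^{m/4}(1+\kappa EG_j')}{\kappa U_j}+\Gamma_j^{m/4}\,\frac{E_t[(1+\kappa G_j')U_j']}{U_j}.\tag{25}$$
Since $\ell\rho\|P_j\|>1$ and $\theta>m/2$, we have $\Gamma_j^{m/4}\le C(\ell\rho\|P_j\|)^\theta\le C\rho^\theta U_j$. The first term of (25) is thus at most $C\rho^{\theta-1}/\kappa_0$.

For the second term, choose $\omega>0$ with $(1+8\omega^2)^{m/4}\vartheta<1$.

- If $\ell\rho a_j\le\omega$, then (12) and (13) bound it by $(1+8\omega^2)^{m/4}(\vartheta+C\sqrt\rho+C\kappa)$.
- If $\ell\rho a_j>\omega$, then $\Gamma_j^{m/4}\le C(\rho a_j)^{m/2}$, and (13) bounds it by $C\rho^{m/2}$.

In either case (25) is below one for small $\rho$, uniformly in the state. This proves (24).

**Stage 3: the network.** Define $W:=(1+\kappa F)\prod_j(1+\kappa U_j)$. By (11),
$$1+\kappa F(t+1)\le(1+\kappa\lambda F)\prod_j(1+\kappa G_j').$$
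Conditional independence and (24) give
$$M^{m/4}E_tW(t+1)\le W\exp\Big(JC_1\kappa-\frac{m\rho\ell_2}{4F}-\frac{(1-\lambda)\kappa F}{1+\kappa F}\Big).$$
Choose
$$F_0:=\frac{2(JC_1+1)}{1-\lambda},\qquad\kappa_0:=\min\Big\{1,\frac{m\ell_2}{4F_0(JC_1+1)}\Big\}.$$
Take $\rho_0$ so small that, for $\rho<\rho_0$, all earlier requirements hold and $\kappa F_0\le1$. If $F\le F_0$, the first subtracted term is at least $(JC_1+1)\kappa$. If $F>F_0$, the second one is. Hence
$$M(t)^{m/4}E_tW(t+1)\le\exp(-\kappa)W(t).\tag{26}$$

**Stage 4: the tail.** Fix $\rho<\rho_0$. Constants may now depend on it. Let $\Lambda(t):=1+\|P(t)\|$, so that $\Lambda^\theta\le CW$. By (22), $\|e\|^2\le C\Lambda^2X$. Setting $B(0):=X(0)$ and iterating (23) gives
$$\|e(t)\|^2\le C\sum_{n=0}^tT_n,\qquad T_n:=\Lambda(t)^2B(t-n)\prod_{k=t-n}^{t-1}M(k).$$
Let $V_n:=B(t-n)^{m/4}W(t-n)\ge1$. Iterating (26) yields
$$E_{t-n}T_n^{m/4}\le C\exp(-\kappa n)V_n.\tag{27}$$
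All moments of $B$ and $F$ are bounded, and (14) also holds with a slightly larger $\theta$. By Hölder's inequality, $EV_n^{1+\zeta}\le C$ for some $\zeta>0$, uniformly in $t$ and $n$.

Next we bound how fast $T_n$ can grow. For $t-n\le k\le t$ we have $\Lambda(k)\le\lambda^{-n}\Lambda(t-n)\le C\lambda^{-n}V_n$ and $M(k)\le C\Lambda(k)^{2J}$. Also $B(t-n)\le V_n^{4/m}$. Consequently
$$\sqrt{(\ln T_n)_+}\le C(n+1+\ln V_n).\tag{28}$$

Let $g(w):=w^{m/4}\exp(b\sqrt{(\ln w)_+})$. By (27) and (28), for a small enough constant $b>0$,
$$Eg(T_n)\le C\exp(-\kappa n+Cbn)\,EV_n^{1+Cb}\le C\exp(-\kappa n/2).$$
The function $g$ is increasing and satisfies $g(ww')\le g(w)g(w')$. Since $\sum_{n\ge0}(n+2)^{-2}<1$, Markov's inequality gives
$$\Pr\Big(\sum_nT_n>w\Big)\le\sum_n\Pr\Big(T_n>\frac{w}{(n+2)^2}\Big)\le\sum_n\frac{g((n+2)^2)\,Eg(T_n)}{g(w)}\le\frac C{g(w)}.$$
Taking $w=x^2/C$ proves (10). Integrating (10) bounds the moment of order $m/2$, and (8) shows that all higher moments diverge. ∎

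*Proof of Corollary 1.* Fix $\eta\in(0,2/m)$. By (10), the probabilities $\Pr(\|e(t)\|>t^{2/m+\eta})$ are summable. The Borel–Cantelli lemma gives the upper bound.

For the lower bound, (11) and the strong law of large numbers give $K_0$ such that, almost surely, $\sum_{t<T}F(t)\le K_0T/2$ for all large $T$. At least half of these slots then satisfy $F(t)\le K_0$.

Fix $\mu\in(\lambda,1)$, let $x:=T^{2/m-\eta}$, and take $n=O(\sqrt{\ln T})$ as in (19). Let $t_1$ be the first slot with $F\le K_0$, and let $t_{i+1}$ be the first such slot at or after $t_i+n$. These are almost surely finite stopping times. By (18), for large $T$, the event $\|e(t_i+n)\|>x$ has probability at least $T^{-1+m\eta/4}$ given $\mathcal F_{t_i}$.

The first $\lfloor T/(4n)\rfloor$ of these events therefore all fail with probability at most $\exp(-T^{-1+m\eta/4}\lfloor T/(4n)\rfloor)$, which is summable in $T$. Each attempt uses up at most $n$ slots with $F\le K_0$. So, almost surely for large $T$, all these attempts end by time $T$. The Borel–Cantelli lemma completes the proof. ∎

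## Appendix D: Proof of Theorem 3

*Proof.* Inequality (11) still holds, so we may choose $K_0$ with $\Pr(F(t_0)\le K_0)\ge1/2$ for all $t_0$. Work on this event, and relabel slots as in Appendix B.

Consider the event that, in slots $1,\dots,n$, node 1 discards all its data, while every other node retains all its data and has regressors in $\mathcal B_k$. It has probability at least $C^{-n}$ and is independent of the noises. On this event $P_1(k)\succeq K_0^{-1}\lambda^{-k}I$. As in Stage 1 of Appendix B, $C^{-1}I\preceq P_j(k)\preceq CI$ for $j\ne1$ and $k\ge p$. Thus (17) holds with $\mu=\lambda$ and with $\Pi$ projecting onto the whole block of node 1.

Let node 2 be a neighbor of node 1. For a constant $k_1>p$, differentiate with respect to $\epsilon_{21}(k_1-1)$, and let $h_*:=h_{21}(k_1-1)$. The vector $z=\dot\psi-\dot y$ obeys the recursion in Stage 2 of Appendix B, starting at slot $k_1-1$ from $h_*$ in the block of node 2. The first block of $z(k_1)$ equals $\rho P_2(k_1-1)h_*$. Hence $\|\Pi z(k_1)\|\ge C^{-1}$, while $\|z(k_1)\|$ and all $\|\dot\psi(k)\|$ are at most $C$. These constants do not depend on $k_1$.

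For large $k_1$, Lemma 2 gives $\|\dot e(n)\|\ge C^{-n}\lambda^{-n^2/2}$. The Gaussian estimate in Stage 3 of Appendix B, with $\eta=1/2$, then yields
$$\Pr\big(\|e(t_0+n)\|\ge C^{-n}\lambda^{-n^2/2}\big)\ge C^{-n}\qquad(n\ge C).$$
Choosing $n$ by (19) with $\mu=\lambda$ proves the tail bound. Choosing $t_0=0$ and $n=t$ shows that every moment diverges. ∎
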